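# Estimation Error Bounds for Decentralized Detection using a Leave-One-Out Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Nguyen, Wainwright and Jordan that bounds the optimal risk of a kernel-based decentralized detector in terms of empirical risks and Rademacher complexities. The usual proof establishes uniform convergence, by means of symmetrization and the contraction principle. We give a short, self-contained proof that needs none of these. It adds a random linear term to each training loss, and compares the resulting minimizer with the one obtained by deleting a single sample. The argument halves the complexity term in the upper bound and removes it from the lower bound. We also show that the original statement tacitly requires the loss to have range at most one, and that it is false for every larger range.

## 1 Introduction

In decentralized detection, several sensors each compress an observation into a short message, and a fusion center must choose between hypotheses after seeing only the messages. The classical theory, surveyed by Tsitsiklis [19], takes the distribution of the observations to be known. Nguyen, Wainwright and Jordan [15] proposed instead to learn the sensor rules and the fusion rule from labeled samples, using marginalized kernels. Their main statistical result [15, Theorem 8] places the best achievable risk between two minimal empirical risks, up to terms involving Rademacher complexities.

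The substance of their proof is a uniform deviation inequality, for which they cite Koltchinskii and Panchenko [9]; see also Bartlett and Mendelson [3]. The shortest derivation of that inequality known to us is the one found in textbooks [e.g., 13, 2], and it has three parts. The bounded differences inequality [11] reduces the largest deviation to its mean. Symmetrization with a second sample bounds this mean by the Rademacher complexity of the loss class. The contraction principle [10], proved by induction over the sample points as in Meir and Zhang [12], then removes the loss function.

Our approach starts from the observation that the theorem compares only *minimum values*, so that uniform convergence is more than it needs. We retain the bounded differences inequality, and replace both symmetrization and contraction by one comparison of two minimizers. More concretely, subtracting a sufficiently steep linear term from a Lipschitz loss makes it monotone. Adding a sample to the objective can then move the minimizer's prediction at that sample in only one direction. When these directions are chosen by fair coins, summing over the samples produces the Rademacher complexity of the function class itself.

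The ingredients of this argument have a considerable history. Leave-one-out analysis, including the fact that adding a sample can only lower the minimizer's loss on it, is standard in work on stability [14, 17]. Random linear perturbations are the basis of the follow-the-perturbed-leader method [8], and monotonicity of perturbed minimizers is used for nonconvex losses by Agarwal et al. [1] and by Suggala and Netrapalli [18]. Perturbations indexed by sample points lead to regret bounds in terms of Rademacher complexity in online learning [5, 16, 4]. Closest in form is a recent lemma of Hanneke and Shaeiri [6, Lemma 7], who fit an empirical minimizer to a random subsample and control a leave-one-out quantity by the Rademacher average of the binary error vectors. What we have not found in this literature is the use of a perturbation attached to each training loss, and deleted along with it, to dispense with symmetrization and contraction.

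In Section 2, we state the result to be proved and reduce it to deterministic sensor rules. Section 3 contains the proof. Section 4 shows that the normalization of the loss cannot be relaxed, and Section 5 concludes.

## 2 Problem formulation and a simple reduction

We first recall the setting and the theorem of [15], and then dispose of the randomization at the sensors.

### 2.1 Formulation of the estimation error bound

There are $S$ sensors, with observation space $\mathcal X=\{1,\dots,M\}$ and message space $\mathcal Z=\{1,\dots,L\}$. The pair $(X,Y)\in\mathcal X^S\times\{-1,+1\}$ has an arbitrary distribution $P$, from which we have i.i.d. samples $(X_i,Y_i)_{i=1}^n$. Given $(X,Y)=(x,y)$, the message vector $Z$ is drawn from a rule
$$Q(z|x)=\prod_{t=1}^S Q^t(z^t|x^t).$$
Let $\mathcal Q$ be the set of all such rules, and $\mathcal Q_0$ the finite subset of deterministic ones.

Fix $B>0$ and a positive semidefinite kernel $K_z$ on $\mathcal Z^S$, with feature map $\Phi'$. The feature space is finite-dimensional, since $\mathcal Z^S$ is finite. A weight vector $w$ defines a fusion rule and a marginalized discriminant function,
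$$\gamma_w(z):=\langle w,\Phi'(z)\rangle,\qquad f_{Q,w}(x):=\sum_z Q(z|x)\gamma_w(z).$$
The function classes of interest are
$$\mathcal F:=\{f_{Q,w}:Q\in\mathcal Q,\ \|w\|\le B\},\qquad \mathcal F_0:=\{f_{Q,w}:Q\in\mathcal Q_0,\ \|w\|\le B\}.$$
As in the complexity calculations of [15], $w$ ranges over the whole ball, so these classes do not depend on the sample. The class $\mathcal F_0$ is a finite union of linear images of this ball, and hence is compact.

Let the loss $\phi$ be $\ell$-Lipschitz on an interval containing all the values $\pm\gamma_w(z)$ with $\|w\|\le B$. Convexity of $\phi$ is assumed in [15], but will not be needed. The true and empirical $\phi$-risks of a function $f$ are
$$J(f):=\mathbb E\,\phi(Yf(X)),\qquad \widehat J(f):=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).$$
The quantity to be estimated is the optimal risk of the decentralized system,
$$J_{opt}:=\inf_{Q\in\mathcal Q,\ \|w\|\le B}\mathbb E\,\phi(Y\gamma_w(Z)),$$
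which is written $\inf_{f\in\mathcal F}\mathbb E\phi(Y\gamma_f(Z))$ in [15].

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the sample. For a function class $\mathcal G$ and $\delta\in(0,1)$, set
$$R_n(\mathcal G):=\mathbb E\sup_{f\in\mathcal G}\frac2n\sum_{i=1}^n\sigma_if(X_i),\qquad \varepsilon:=\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
Theorem 8 of [15] asserts that, with probability at least $1-2\delta$,
$$\inf_{f\in\mathcal F}\widehat J(f)-2\ell R_n(\mathcal F)-\varepsilon\;\le\;J_{opt}\;\le\;\inf_{f\in\mathcal F_0}\widehat J(f)+2\ell R_n(\mathcal F_0)+\varepsilon. \tag{1}$$

Every term in (1) except $\varepsilon$ scales with $\phi$, which signals a normalization that is left unstated in [15]. To make it explicit, define the *range* of the loss by
$$c:=\max_{f\in\mathcal F_0}\ \max_{(x,y),(x',y')\in\operatorname{supp}P}\big|\phi(yf(x))-\phi(y'f(x'))\big|. \tag{2}$$
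This number is always finite. The deviation inequality quoted in [15] is the one for losses with values in $[0,1]$, in which case $c\le1$. We prove a bound that holds for every $c$ and implies (1) whenever $c\le 1$. Section 4 gives a counterexample to (1) for each $c>1$.

### 2.2 A reduction to deterministic rules

It is classical that randomizing the sensors cannot lower the optimal risk [19]. We include the argument.

**Lemma 1.** *We have $J_{opt}=\min_{f\in\mathcal F_0}J(f)$.*

*Proof.* If the sensors apply a deterministic map $q$, then the risk of the system is $J(\gamma_w\circ q)$, and the functions $\gamma_w\circ q$ are exactly the members of $\mathcal F_0$. Given an arbitrary $Q\in\mathcal Q$, draw the entries $q^t(m)\sim Q^t(\cdot|m)$ independently of one another and of $(X,Y)$. Then $(Y,q(X))$ has the same distribution as $(Y,Z)$. The risk of $(Q,w)$ is therefore the average of $J(\gamma_w\circ q)$ over $q$, which is at least $\min_{\mathcal F_0}J$. □

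## 3 A leave-one-out proof of the estimation error bound

It remains to compare $J_{opt}$ with the single random variable
$$\widehat J_0:=\min_{f\in\mathcal F_0}\widehat J(f).$$
We do so in three steps:

1. We show that the mean of $\widehat J_0$ is within $\ell R_n(\mathcal F_0)$ of $J_{opt}$.
2. We recall the inequality that keeps $\widehat J_0$ close to its mean.
3. We combine these facts to obtain both sides of the bound.

All minima below are attained, by compactness of $\mathcal F_0$. The samples and signs take finitely many values, so no question of measurability arises.

**Step 1:** The following proposition takes the place of both symmetrization and contraction.

**Proposition 2.** *We have $\ \mathbb E\widehat J_0\le J_{opt}\le\mathbb E\widehat J_0+\ell R_n(\mathcal F_0)$.*

*Proof.* For each $f\in\mathcal F_0$ we have $\mathbb E\widehat J_0\le\mathbb E\widehat J(f)=J(f)$, so Lemma 1 gives the first inequality.

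For the second, fix $a>\ell$ and write $g_i(f):=\phi(Y_if(X_i))$ and $s_i(f):=\sigma_if(X_i)$. Let $\tilde f$ minimize over $\mathcal F_0$ the perturbed objective
$$H(f):=\sum_{j=1}^n\big[g_j(f)-a\,s_j(f)\big].$$
Let $H_i$ be the same sum with its $i$th term deleted. Let $\tilde f_i$ be a minimizer of $H_i$ over $\mathcal F_0$, chosen as a function of $(X_j,Y_j,\sigma_j)_{j\ne i}$ only.

Fix $i$, and put $u:=g_i(\tilde f)-g_i(\tilde f_i)$ and $v:=s_i(\tilde f)-s_i(\tilde f_i)$. Then
$$-\ell|v|\;\le\;u\;\le\;av .$$
The left inequality is the Lipschitz condition, and the right one is the sum of $H(\tilde f)\le H(\tilde f_i)$ and $H_i(\tilde f_i)\le H_i(\tilde f)$. Since $a>\ell$, they force $v\ge0$. Hence $u+av\ge(a-\ell)v\ge0$, that is,
$$g_i(\tilde f_i)+a\,s_i(\tilde f_i)\;\le\;g_i(\tilde f)+a\,s_i(\tilde f). \tag{3}$$

Because $\tilde f_i$ is independent of $(X_i,Y_i,\sigma_i)$, the left side of (3) has mean $\mathbb EJ(\tilde f_i)\ge J_{opt}$. Summing over $i$ gives
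$$nJ_{opt}\;\le\;\mathbb EH(\tilde f)+2a\,\mathbb E\sum_{i=1}^n s_i(\tilde f)\;\le\;\mathbb EH(\tilde f)+na\,R_n(\mathcal F_0).$$
Finally, let $\hat f$ be a minimizer of $\widehat J$ over $\mathcal F_0$, chosen without reference to the signs. Each $s_i(\hat f)$ has mean zero, so $\mathbb EH(\tilde f)\le\mathbb EH(\hat f)=n\,\mathbb E\widehat J_0$. Divide by $n$ and let $a\downarrow\ell$. □

**Step 2:** The only general-purpose tool that we need is McDiarmid's bounded differences inequality [11], in the following form.

**Lemma 3.** *Let $W$ be a function of $n$ independent random variables with finite supports. Suppose that changing any one variable within its support changes $W$ by at most $c/n$. Then $|W-\mathbb EW|\le c\,\varepsilon$ with probability at least $1-\delta$.*

*Proof.* See the Appendix. □

**Step 3:** We can now prove the main result.

**Theorem 4.** *For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
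$$\inf_{f\in\mathcal F_0}\widehat J(f)-c\,\varepsilon\;\le\;J_{opt}\;\le\;\inf_{f\in\mathcal F_0}\widehat J(f)+\ell R_n(\mathcal F_0)+c\,\varepsilon. \tag{4}$$
*In particular, if $c\le1$, then (1) holds with probability at least $1-\delta$.*

*Proof.* By (2), changing one sample changes $\widehat J(f)$ by at most $c/n$ for every $f\in\mathcal F_0$, and so it changes the minimum $\widehat J_0$ by at most $c/n$. Lemma 3 gives $|\widehat J_0-\mathbb E\widehat J_0|\le c\,\varepsilon$ with probability at least $1-\delta$. On this event, Proposition 2 yields (4).

For the last claim, note that $\inf_{\mathcal F}\widehat J\le\widehat J_0$ because $\mathcal F_0\subseteq\mathcal F$, and that both Rademacher complexities are nonnegative because $0\in\mathcal F_0$. □

**Remarks:** First, for $c\le 1$ the bound (4) improves on (1) in each part. The lower bound uses the larger empirical minimum and has no complexity term. The complexity term in the upper bound is halved, as is the failure probability.

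Second, the proof of Proposition 2 involves no second sample, no Rademacher complexity of a loss class, and no induction. The loss enters only through the scalar inequality $u\ge-\ell|v|$. The usual contraction argument modifies the objective one coordinate at a time, whereas here the same function $\tilde f$ satisfies (3) for all $i$, so the $n$ inequalities are simply added.

Third, we have bypassed the uniform deviation inequality [15, equation (27)], and our argument does not reprove it. That inequality is an intermediate step in [15], and is not part of the statement (1).

## 4 Necessity of the normalization

We now show that the threshold $c\le1$ in Theorem 4 is exact, even for the hinge loss.

**Proposition 5.** *For every $c>1$, there is a detection problem with a convex, $1$-Lipschitz loss of range $c$, together with values of $n$ and $\delta$, for which the upper bound in (1) fails with probability greater than $2\delta$. When $c\le2$, the loss can be taken to be the hinge loss.*

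*Proof.* Let $Y$ be a uniform sign, and take $K_z\equiv1$, $B=c/2$ and $\phi(u)=(b-u)_+$ with $b=\max\{1,B\}$. Both $\mathcal F$ and $\mathcal F_0$ consist of the constants in $[-B,B]$, and $\phi(u)=b-u$ on this interval. Thus the range is $2B=c$. Writing $\bar Y=\frac1n\sum_iY_i$, we have
$$J_{opt}=b,\qquad \widehat J_0=b-B|\bar Y|,\qquad R_n(\mathcal F_0)=\frac{2B}{n}\,\mathbb E\Big|\sum_{i=1}^n\sigma_i\Big|\le\frac{2B}{\sqrt n}.$$
Consequently, the upper bound in (1) fails whenever
$$\sqrt n\,|\bar Y|\;>\;t_\delta:=4+\frac{\sqrt{2\ln(2/\delta)}}{c}. \tag{5}$$
By the central limit theorem, the probability of (5) tends as $n\to\infty$ to $\Pr(|N|>t_\delta)$, where $N$ is standard normal. Since $\ln\Pr(|N|>t)\sim-t^2/2$ as $t\to\infty$, this limit equals $\delta^{1/c^2+o(1)}$ as $\delta\to0$. As $c>1$, it exceeds $2\delta$ for all sufficiently small $\delta$. Fix such a $\delta$, and then take $n$ large. □

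For a concrete instance, take the hinge loss with $B=1$, $n=100$ and $\delta=2^{-101}$. Then $t_\delta=4+\sqrt{51\ln2}<10$, so (5) holds whenever all the labels agree. That event has probability $2^{-99}>2\delta$.

## 5 Conclusions

The estimation error bound of Nguyen, Wainwright and Jordan follows, with better constants, from a leave-one-out comparison for a randomly perturbed minimizer and one application of the bounded differences inequality. Keeping track of the range of the loss extends the bound to all Lipschitz losses, and identifies the normalization that the original statement requires.

The sensor architecture was used only in Lemma 1 and in the compactness of $\mathcal F_0$. The same proof therefore applies to any configuration over finite alphabets in which every randomized rule is a mixture of admissible deterministic rules.

## Appendix

**Proof of Lemma 3:** This is the standard argument of Hoeffding [7] and McDiarmid [11]. If $c=0$, then $W$ is constant, so assume that $c>0$ and put $d=c/n$.

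Suppose first that $D$ has mean zero and takes values in an interval of length $d$. The function $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda D}$ satisfies $\Lambda(0)=\Lambda'(0)=0$. Its second derivative is the variance of $D$ under the distribution reweighted in proportion to $e^{\lambda D}$. This variance is at most $d^2/4$, because $D$ stays within $d/2$ of the midpoint of the interval. Hence $\mathbb Ee^{\lambda D}\le e^{\lambda^2d^2/8}$ for all real $\lambda$.

Now call the independent variables $\xi_1,\dots,\xi_n$, and set
$$D_i:=\mathbb E[W\mid\xi_1,\dots,\xi_i]-\mathbb E[W\mid\xi_1,\dots,\xi_{i-1}].$$
Given $\xi_1,\dots,\xi_{i-1}$, the variable $D_i$ has mean zero. By independence and the hypothesis on $W$, it also ranges over an interval of length at most $d$. Since $W-\mathbb EW=\sum_iD_i$, conditioning successively gives
$$\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{n\lambda^2d^2/8}=e^{\lambda^2c^2/(8n)}.$$
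Markov's inequality with $\lambda=\pm4n\varepsilon/c$ shows that each of the events $W-\mathbb EW>c\,\varepsilon$ and $W-\mathbb EW<-c\,\varepsilon$ has probability at most $e^{-2n\varepsilon^2}=\delta/2$. □
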